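# A Polynomial-Time Approximation Scheme for Kalman Filtering Sensor Selection in Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $B$ sensors to minimize the steady state mean square error of the Kalman filter is known to be inapproximable within any constant factor. We show that this obstruction disappears for diffusion in physical space. We give a deterministic polynomial-time approximation scheme for heat flow or consensus on networks of dimension less than four, with irregular coefficients of bounded contrast and a candidate sensor at each node. It works for every budget and every level of sensor noise, including zero, although the system has no stability margin. It also finds $(1+\varepsilon)B$ sensors whose error is no larger than that of the best $B$ sensors. In place of submodularity, the proof uses a dimension-free bound on the effect of additional sensors on the error covariance. On general networks of degree three, no approximation scheme exists unless $P=NP$.

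## I. Introduction

The accuracy of a Kalman filter depends on where the system is measured, and the sensors usually have to be installed before the system runs. The *Kalman filtering sensor selection (KFSS)* problem asks for the selection, within a budget, that minimizes the trace of the steady state error covariance [2]. We first review what is known about it.

In [1], Ye, Roy and Sundaram proved that KFSS has no constant-factor approximation unless $P=NP$, and that the greedy algorithm can be arbitrarily bad; see also [3]. Their instances combine accurate sensors with an eigenvalue close to one. They asked which classes of systems admit near-optimal algorithms. Both features occur in the monitoring of heat, pollutants and consensus networks, so a useful class should not exclude them.

In [4], the same authors gave an exact algorithm for networks with noiseless sensors in which the process noise enters at a single node. In our setting it enters at every node.

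The papers [5]–[7] analyzed greedy selection, either for a log-determinant objective or for the reduction in mean square error. The guarantees of the second kind deteriorate as the signal-to-noise ratio grows. A recent survey is [8].

In [9], Mahalanabis and Štefankovič treated static Gaussian fields. They gave a greedy guarantee for free fields (see also [10]) and an approximation scheme for well-conditioned fields of bounded treewidth. A Kalman filter conditions on an infinite history, and grids have unbounded treewidth. Spatial decay of Riccati solutions was studied in [11] under translation invariance, and in [12] under uniform stabilizability and detectability constants. Neither assumption holds when a few sensors are placed in a large diffusing medium.

We make three contributions. The main one is an approximation scheme for KFSS on diffusion networks of dimension $d<4$, with no restriction on the budget or the noise level (Theorem 1). To our knowledge, none was known even for the square grid. The scheme can place the factor $1+\varepsilon$ on the error or on the number of sensors. The latter is the more demanding form in dimensions two and three, where most of the error lies in short wavelengths that no sparse selection can remove.

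Second, we prove that for symmetric positive definite dynamics, adding $j$ arbitrary sensors lowers the trace by at most a constant times $j$ times the slowest time scale of the filter (Lemma 3). The constant does not depend on the state dimension or on the accuracy of the sensors. This limits the value of the cancellations exploited in [1]. Third, we show that no approximation scheme exists on general sparse networks (Theorem 2).

Several ingredients are borrowed: the shifting method [13], ball-carving partitions [14], exchange algorithms [15], and the classical Caccioppoli and graded-mesh arguments for partial differential equations. Lemma 3 is related to Penzl's eigenvalue decay bound for Lyapunov equations [16].

Section II states the problem, Section III develops the scheme, Section IV proves the hardness result, and Section V concludes.

### A. Notation and terminology

For a symmetric matrix $Y$, $\lambda_i(Y)$ is its $i$th largest eigenvalue, $\|Y\|$ its spectral norm, and $\|Y\|_F$ its Frobenius norm. For a sequence $z=(z_t)_{t\ge0}$ of vectors, $\|z\|^2=\sum_t\|z_t\|^2$, and $\ell^2$ is the space where this is finite. We write $a\lesssim b$ if $a\le cb$, with $c$ depending only on the constants $d$ and $\Lambda$ below. We write $a\asymp b$ if also $b\lesssim a$.

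In a graph, $\mathcal B(a,\rho)$ is the closed ball of radius $\rho$ about node $a$ in the shortest-path metric. A *$\rho$-net* is a maximal set of nodes with pairwise distances greater than $\rho$.

## II. Problem Formulation

Fix $1\le d<4$ and $\Lambda\ge1$. The system has one state and one candidate sensor at each of $n$ nodes:
$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=x_i[k]+v_i[k].$$
The noises are independent, white and Gaussian, with zero mean and diagonal covariances satisfying
$$I\preceq W\preceq\Lambda I,\qquad \nu I\preceq V\preceq\Lambda\nu I .$$
The noise level $\nu\ge0$ is part of the input and is unrestricted. Distinct nodes $a,b$ are adjacent if $A_{ab}\neq0$.

**Definition 1.** The system is a *diffusion network* of dimension $d$ if $A$ is symmetric and stochastic, $A\succeq I/\Lambda$, and for all nodes $a,b$, radii $\rho\ge1$ and integers $t\ge1$,
$$\Lambda^{-1}\min(\rho^d,n)\le|\mathcal B(a,\rho)|\le\Lambda\min(\rho^d,n),\tag{1}$$
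$$(A^t)_{ab}\le\frac{\Lambda\, e^{-\operatorname{dist}(a,b)^2/(\Lambda t)}}{\min(t^{d/2},n)},\tag{2}$$
$$(A^t)_{ab}\ge\frac{1}{\Lambda\min(t^{d/2},n)}\quad\text{if }\operatorname{dist}(a,b)^2\le t.\tag{3}$$

**Example 1.** Let $d\in\{1,2,3\}$. Give the edges of the grid $\{1,\dots,m\}^d$ arbitrary conductances in $[a_0,1/(8d)]$, where $a_0>0$. Let $A=I-L$, where $L$ is the weighted Laplacian. This is the discretized heat equation in a heterogeneous insulated body, and it is a diffusion network with $\Lambda$ depending only on $a_0$ and $d$.

To see this, note that $A\succeq I/2$ and that (1) is clear. Reflect the conductances to $\mathbb Z^d$, giving conductance $a_0$ to the edges that cross a mirror. By Delmotte's theorem [17], the $t$-step transition probabilities at distance $D\le t$ are bounded above and below by expressions of the form $c\,t^{-d/2}e^{-c'D^2/t}$. Summing over mirror images gives (2) and (3).

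For $\nu>0$, a selection $S$ has the diagonal information matrix $R(S)$, with entries $1/V_{ii}$ on $S$ and zero elsewhere. For an information matrix $R$, the Riccati map is
$$\Phi(Y)=W+A(Y^{-1}+R)^{-1}A .$$
We use the following standard facts [18].

**Lemma 1.** *If $(A,R^{1/2})$ is detectable, the a priori error covariance converges, from any initial covariance, to the unique positive definite fixed point $\Sigma$ of $\Phi$. The matrix $\Sigma$ is nonincreasing in $R$, and $\Phi(Y)\preceq Y$ implies $\Sigma\preceq Y$.*

Write $\Sigma(S)$ for this limit and $f(S)=\operatorname{trace}\Sigma(S)$, with $f(S)=\infty$ in the undetectable case.

**Problem 1 (KFSS).** Given a diffusion network and an integer $1\le B\le n$, find a set attaining
$$\mathrm{OPT}=\min_{|S|\le B}f(S).$$

As in the greedy algorithm of [1], solving one Riccati equation counts as a polynomial-time operation. We prove our estimates for $\nu>0$, uniformly in $\nu$. They persist at $\nu=0$: each error variance is an infimum of nondecreasing affine functions of $V$, and hence converges as $V\downarrow0$.

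## III. Approximability Analysis

Throughout, $L=I-A$, and
$$\ell=(n/B)^{1/d}$$
is the mean spacing of the sensors. We need four lemmas, whose proofs are in the appendix.

The first two involve no network. In them, $A$ is any symmetric matrix with $I/(2\Lambda)\preceq A\preceq I$, $I\preceq W\preceq\Lambda I$, and $R\succeq0$ is any matrix such that
$$P:=L^2+R\succeq U^{-2}I\quad\text{for some }U\ge1.\tag{4}$$
The number $U$ plays the role of the slowest time scale of the filter. For $z\in\ell^2$, define
$$E(z)=\sum_{t\ge0}(z_t-Az_{t+1})^TW^{-1}(z_t-Az_{t+1})+\sum_{t\ge1}z_t^TRz_t .$$

**Lemma 2.** *Assume (4).*

*(a) We have $\|z\|^2\lesssim U^2E(z)$, $\|\Sigma\|\lesssim U$, and*
$$E(z)\asymp\sum_{t\ge0}\|z_{t+1}-z_t\|^2+\sum_{t\ge1}z_t^TPz_t+z_0^TLz_0,\tag{5}$$
$$\varphi^T\Sigma\varphi=\max_{z\in\ell^2}\big(2\varphi^Tz_0-E(z)\big).\tag{6}$$

*(b) Let $\Sigma_\mu$ be the covariance when $A$ is replaced by $A_\mu=(1-\mu)A$, where $0<\mu\le1/2$. Then $\|\Sigma-\Sigma_\mu\|\lesssim\mu U^2$.*

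**Lemma 3.** *Assume (4). Let $R'\succeq R$ with $\operatorname{rank}(R'-R)\le j$, and let $\Delta=\Sigma-\Sigma'$ be the resulting decrease in covariance. Then*
$$0\le\lambda_i(\Delta)\lesssim U\min\{1,(j/i)^{3/2}\}\quad\text{for all }i.\tag{7}$$
*Consequently, if $\tilde\Delta$ is any other symmetric matrix satisfying (7), then*
$$\operatorname{trace}\Delta\lesssim jU,\tag{8}$$
$$|\operatorname{trace}\Delta-\operatorname{trace}\tilde\Delta|\lesssim jU^{2/3}\|\Delta-\tilde\Delta\|^{1/3},\tag{9}$$
$$\operatorname{trace}\Delta\lesssim j^{3/4}(U\|\Delta\|_F)^{1/2}.\tag{10}$$

The next lemma says that, in a system with leakage, the benefit of a set of sensors depends mainly on the nearby dynamics.

**Lemma 4.** *Let $A_1,A_2$ be symmetric, positive semidefinite and entrywise nonnegative, with row sums at most $1-\mu$ and off-diagonal entries supported on the edges of the network. Suppose their rows agree at all nodes within distance $h$ of a set $X$. Let $\Delta_k=\Sigma_k(\emptyset)-\Sigma_k(X)$ for the dynamics $A_k$. Then*
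$$\|\Delta_1-\Delta_2\|\lesssim h^{-1}\mu^{-3/2}.$$

**Lemma 5.** *Every diffusion network has the following properties.*

*(a) If $\rho\ge1$ and $\rho^d\le n$, a $\rho$-net $N$ has $|N|\asymp n/\rho^d$. Moreover, $R(N)$ satisfies (4) with some $U\ge2$ such that $U^2\asymp\rho^4+\nu\rho^d$.*

*(b) For $0<\mu\le1/2$, each diagonal entry of $(I-A_\mu)^{-2}$ is $\lesssim\mu^{d/2-2}+\mu^{-2}/n$.*

*(c) If $1\le|S|\le B$, then $\lambda_B(\Sigma(S))\gtrsim\ell^2$. In particular, $\mathrm{OPT}\gtrsim B\ell^2$.*

*(d) If $S\ne\emptyset$ and $i\notin S$, then $f(S)-f(S\cup\{i\})\gtrsim1/(1+\nu)$.*

*(e) For integers $r>h\ge1$, one can construct $r+1$ partitions of the nodes into clusters of size $\lesssim r^d$, such that each node is a border node in $\lesssim h$ of them. Here $a$ is a border node if $\mathcal B(a,h+1)$ meets two clusters.*

The algorithm depends on how $\nu$ compares with $\ell^{4-d}$.

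### A. Accurate sensors

In this regime we cut the network into clusters that each receive a bounded number of sensors. The output competes with every mixture of two selections. We will use that freedom to remove either the loss in budget or the loss in error.

**Proposition 1.** *Fix $K\ge1$ and $0<\alpha<1$. There are a constant $B_0$ and a polynomial-time algorithm with the following property. Given $B\ge B_0$, $\nu\le K\ell^{4-d}$ and an integer $b\in[B,2B]$, it returns $S$ with $|S|\le b$ and*
$$f(S)\le(1-\theta)f(X_0)+\theta f(X_1)+\alpha B\ell^2$$
*for all $\theta\in[0,1]$ and all sets $X_0,X_1$ of size at most $KB$ such that*
$$(1-\theta)|X_0|+\theta|X_1|\le b-\alpha B .$$

*Proof.* Put $\delta=\alpha B\ell^2/6$. All sensor sets in this proof have at most $(K+2)B$ nodes. We choose $\rho,\mu,h,r,M$ in this order, and $B_0$ last. Constants in $O(\cdot)$ may depend on $d,\Lambda,K,\alpha$ and on constants already chosen.

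*Step 1: adding leakage.* Take $\rho$ to be a large constant multiple of $\ell$, so that a $\rho$-net $N$ has $|N|\le\alpha B/2$. The condition $\rho^d\le n$ holds once $B_0$ is large. By Lemma 5(a), $R(N)$ satisfies (4) with $U=O(\ell^2)$. It also does so for $A_\mu$, since $(I-A_\mu)^2\succeq L^2$.

Define the gain
$$g(X)=\operatorname{trace}\big(\Sigma_\mu(\emptyset)-\Sigma_\mu(X)\big).$$
For $X\supseteq N$, apply (9) to $\Sigma(N)-\Sigma(X)$ and $\Sigma_\mu(N)-\Sigma_\mu(X)$. By Lemma 2(b), their traces differ by $O(BU(\mu U)^{1/3})$. Taking $\mu$ to be a small constant multiple of $\ell^{-2}$ gives
$$|f(X)+g(X)-f(N)-g(N)|\le\delta\qquad(X\supseteq N).\tag{11}$$

*Step 2: cutting the network.* For a partition $\pi$, obtain $A_\pi$ from $A_\mu$ by zeroing the entries between different clusters. Let $g_\pi$ be the gain for $A_\pi$. Since $W$ and $V$ are diagonal, $g_\pi$ is a sum of independent contributions from the clusters. Both $A_\mu$ and $A_\pi$ lie between $I/(2\Lambda)$ and $(1-\mu)I$, so they satisfy (4) with $U=1/\mu$ for every $R$.

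Write $X^\circ$ for $X$ with the border nodes of $\pi$ removed. The rows of $A_\mu$ and $A_\pi$ agree within distance $h$ of $X^\circ$. Lemma 4 and (9) give
$$|g(X^\circ)-g_\pi(X^\circ)|=O\big(B\mu^{-1}(h\sqrt\mu)^{-1/3}\big)\le\delta\tag{12}$$
when $h$ is a large constant multiple of $\ell$.

*Step 3: choosing a partition.* Fix $X_0,X_1$. By averaging, one of the partitions $\pi$ of Lemma 5(e) has only $O(Bh/r)$ border nodes in $N\cup X_0\cup X_1$. If $r$ is a large constant multiple of $h$, then (8) gives
$$g((N\cup X_k)^\circ)\ge g(N\cup X_k)-\delta,\qquad k=0,1.\tag{13}$$

*Step 4: crowded clusters.* Call a cluster *crowded* for $X_k$ if it contains more than $M$ nodes of $X_k$. The union $\Omega$ of these clusters has $O(B\ell^d/M)$ nodes.

Let $A_\Omega$ be the restriction of $A_\pi$ to $\Omega$. Any decrease $\Delta$ in covariance on $\Omega$ is bounded by the covariance without sensors, so $0\preceq\Delta\preceq\Lambda(I-A_\Omega)^{-1}$. The powers of $A_\Omega$ are entrywise at most the corresponding blocks of the powers of $A_\mu$. Lemma 5(b) and $\ell^d\le n$ therefore give
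$$\|\Delta\|_F^2\lesssim\operatorname{trace}(I-A_\Omega)^{-2}=O(|\Omega|\,\ell^{4-d})=O(B\ell^4/M).$$
By (10), the crowded clusters contribute $O(B\ell^2M^{-1/4})$ to $g_\pi((N\cup X_k)^\circ)$. Choose the constant $M$ so that this is at most $\delta$.

*Step 5: the algorithm.* For each of the $r+1$ partitions, choose at most $M$ non-border nodes in each cluster, and at most $b-|N|$ in total, to maximize the gain $g_\pi$ of their union with $N^\circ$. This can be done exactly, by enumerating $O(n^M)$ choices per cluster and dividing the budget by dynamic programming. Take the partition with the largest value, and return the chosen nodes together with all of $N$. Call this set $S$.

To analyze it, consider the partition of Step 3. In each cluster, let option $k$ be the nodes of $X_k^\circ$ in that cluster, or no nodes if it is crowded for $X_k$. Taking the two options with weights $1-\theta$ and $\theta$ in every cluster is a fractional choice of size at most $b-\alpha B$.

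The linear program over such fractional choices has one constraint besides the bounds on its variables. It therefore has an optimal solution with at most one fractional cluster. Rounding that cluster to the option of larger gain adds at most $M$ nodes. If $B_0\ge2M/\alpha$, the resulting choice is feasible for the algorithm.

Now use monotonicity of $g$, (12) twice, Step 4 and (13). We obtain
$$g(S)\ge(1-\theta)g(N\cup X_0)+\theta g(N\cup X_1)-4\delta .$$
Applying (11) to both sides costs a further $2\delta$. Since $f(N\cup X_k)\le f(X_k)$, the claim follows. ∎

### B. Noisy sensors

When $\nu$ is large, the filter averages over many sensors, and clusters of the required width would contain too many to enumerate. However, each sensor then has little influence, and single exchanges suffice. For $\omega\in[0,1]^n$, let $f(\omega)$ be the error for $R=\operatorname{diag}(\omega_i/V_{ii})$.

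**Proposition 2.** *Fix $0<\alpha<1$. There are constants $K\ge1$ and $B_0$ and a polynomial-time algorithm with the following property. Given $B\ge B_0$, $\nu>K\ell^{4-d}$ and an integer $b\in[B,n]$, it returns $S$ with $|S|=b$ and $f(S)\le f(\omega)$ for all $\omega\in[0,1]^n$ such that*
$$(1+\alpha)\Big(\alpha B+\sum_i\omega_i\Big)\le b-1 .$$

*Proof.* Take a $\rho$-net $N$ with $\rho=O(\ell)$ and $|N|\le\alpha B$. Raising $\omega$ to one on $N$ cannot increase $f(\omega)$. We may thus assume that $\omega=1$ on $N$ and $(1+\alpha)\sum_i\omega_i\le b-1$.

Let $S\supseteq N$ have size $b-1$. Regard its form $E$ as a positive operator on $\ell^2$, with inverse $\Gamma$. Define
$$Jz=z_0,\qquad F_iz=\big(z_t(i)/\sqrt{V_{ii}}\big)_{t\ge1}.$$
By (6), $f(S)=\operatorname{trace}(J\Gamma J^*)$. Adding sensor $i$ adds $F_i^*F_i$ to $E$.

We first bound $s=\max_i\|F_i\Gamma F_i^*\|$. For $K$ large, Lemma 5(a) gives $U^2\asymp\nu\rho^d$. With $\mu=1/U$ we have
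$$4P\succeq2(L^2+\mu^2I)\succeq(I-A_\mu)^2 .$$
Hence (5) and Lemma 5(b) yield
$$s\lesssim\nu^{-1}\max_i(P^{-1})_{ii}\lesssim(\rho^{4-d}/\nu)^{d/4}+\rho^d/n=O(K^{-d/4}+B^{-1}).$$
Choose $K$ and $B_0$ so that $s\le\alpha/12$.

Put $\gamma_i=\|F_i\Gamma J^*\|_F^2$. Let $j$ maximize $\gamma_j$ outside $S$, and let $i$ minimize $\gamma_i$ on $S\setminus N$. Write
$$p=\sum_{a\notin S}\omega_a,\qquad p'=\sum_{a\in S}(1-\omega_a).$$
Then $p'-p=b-1-\sum_a\omega_a\ge\alpha p$. If $E_\omega$ is the operator for $\omega$, the inequality $E_\omega^{-1}\succeq\Gamma-\Gamma(E_\omega-E)\Gamma$ gives
$$f(S)-f(\omega)\le p\gamma_j-p'\gamma_i\le p\big(\gamma_j-(1+\alpha)\gamma_i\big).\tag{14}$$

Now exchange $i$ for $j$. Let $F$ be $F_j$ stacked on $F_i$, and let $\Xi=\operatorname{diag}(I,-I)$. The new inverse operator is
$$\Gamma-\Gamma F^*(\Xi+F\Gamma F^*)^{-1}F\Gamma .$$
Since $\|F\Gamma F^*\|\le2s$, the middle inverse is within $4s$ of $\Xi$. The exchange therefore lowers $f$ by at least
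$$(1-4s)\gamma_j-(1+4s)\gamma_i\ge(1-4s)\big(\gamma_j-(1+\alpha)\gamma_i\big).$$
If $f(S)>f(\omega)$, then by (14) this is at least $(f(S)-f(\omega))/(2n)$.

The algorithm starts from any such $S$ and repeatedly makes the best improving exchange that keeps $N$. Initially $f(S)\lesssim nU$. After $O(n\log(n(2+\nu)))$ rounds, $f(S)-f(\omega)$ is below the improvement guaranteed by Lemma 5(d). Adding any one further sensor completes the proof. ∎

### C. The approximation scheme

We can now prove the main result.

**Theorem 1.** *Fix $1\le d<4$, $\Lambda\ge1$ and $0<\varepsilon\le1$. There is a deterministic polynomial-time algorithm that, for every diffusion network, every noise level $\nu\ge0$ and every budget $B$, returns*

*(a) a set $S$ with $|S|\le B$ and $f(S)\le(1+\varepsilon)\,\mathrm{OPT}$;*

*(b) a set $S'$ with $|S'|\le(1+\varepsilon)B$ and $f(S')\le\mathrm{OPT}$.*

*Proof.* Budgets below any fixed constant can be handled by exhaustive search, so we assume that $B$ is large. In (b) we may also assume $(1+\varepsilon)B<n$, since otherwise we select every node. Let $S^*$ be optimal, and let $K$ be given by Proposition 2 for $\alpha=\varepsilon/10$.

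*Suppose that $\nu>K\ell^{4-d}$.* For (b), apply Proposition 2 with $b=\lfloor(1+\varepsilon)B\rfloor$ and $\omega=\mathbf 1_{S^*}$.

For (a), apply it with $b=B$ and $\omega=(1-4\alpha)\mathbf 1_{S^*}$. The matrix $Y=\Sigma(S^*)/(1-4\alpha)$ satisfies $\Phi(Y)\preceq Y$ for this $\omega$. Lemma 1 then gives
$$f(\omega)\le\mathrm{OPT}/(1-4\alpha)\le(1+\varepsilon)\,\mathrm{OPT}.$$

*Suppose that $\nu\le K\ell^{4-d}$.* For (a), let $X_0=S^*$, and let $X_1$ be a net of radius $O(\ell)$ with at most $B/2$ nodes. By Lemma 5(a) and (8), there is a constant $c_1$ such that
$$f(X_1)\le f(X_1\cup S^*)+c_1B\ell^2\le\mathrm{OPT}+c_1B\ell^2 .$$
Apply Proposition 1 with accuracy parameter $\alpha'\le1/2$, $b=B$ and $\theta=2\alpha'$. The size condition holds, and
$$f(S)\le\mathrm{OPT}+(2c_1+1)\alpha'B\ell^2 .$$
By Lemma 5(c), a small constant $\alpha'$ proves (a).

For (b), we claim that there are constants $K'\ge K$ and $c_2>0$, and a set $X_1$, such that
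$$|X_1|\le K'B,\qquad f(X_1)\le\mathrm{OPT}-c_2B\ell^2.\tag{15}$$
Let $\eta$ be a small constant. If $\eta\ell\ge1$, let $X_1$ be the union of $S^*$ and an $\eta\ell$-net. Then $|X_1|\lesssim B/\eta^d$, and Lemmas 2(a) and 5(a) give
$$\|\Sigma(X_1)\|\lesssim(\eta^4+K\eta^d)^{1/2}\ell^2 .$$
For small $\eta$ this is at most half the lower bound on $\lambda_B(\Sigma(S^*))$ in Lemma 5(c). Each of the $B$ largest eigenvalues thus decreases by $\gtrsim\ell^2$, and no eigenvalue increases. This gives (15).

If $\eta\ell<1$, then $n/B$ and $\nu$ are bounded by constants. Let $X_1$ contain every node. It has at least $\varepsilon B$ more nodes than $S^*$, so (15) follows from Lemma 5(d).

Finally, apply Proposition 1 with $K'$ in place of $K$, $X_0=S^*$, and
$$b=\lfloor(1+\varepsilon)B\rfloor,\qquad\theta=\varepsilon/(4K'),\qquad\alpha'=\min(\varepsilon/4,\theta c_2).$$
The size condition holds for $B\ge2/\varepsilon$. The output satisfies
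$$f(S')\le\mathrm{OPT}-\theta c_2B\ell^2+\alpha'B\ell^2\le\mathrm{OPT}.\qquad∎$$

**Remark 1.** Running (b) for $B=1,2,\dots$ approximates, within a factor $1+\varepsilon$, the least number of sensors that meets a prescribed error. By duality, Theorem 1 also applies to actuator placement for the linear-quadratic regulator, with state weight $W$, input weight $V$ and an isotropic random initial state.

## IV. General Networks

Without a geometric assumption, sparsity and nonnegativity do not suffice for an approximation scheme, even when the system has a large stability margin.

**Theorem 2.** *Unless $P=NP$, there is $\varepsilon>0$ such that no polynomial-time algorithm approximates KFSS within $1+\varepsilon$ on networks of degree three. This holds with one candidate sensor per node, $W=I$, $V=0$, and $A$ symmetric and entrywise nonnegative with $I/4\preceq A\preceq3I/4$.*

*Proof.* Minimum vertex cover in cubic graphs has no approximation scheme unless $P=NP$ [19]. Let $G$ be the adjacency matrix of a cubic graph. Put $A=I/2+\beta G$ for a small rational constant $\beta\le1/12$, and let $T$ be the complement of the selection $S$.

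With exact measurements, (6) holds with $R=0$ and with $z_t$ constrained to vanish on $S$ for $t\ge1$. On this space,
$$E=E_0+\beta E_1+\beta^2E_2 .$$
Here $E_0\succeq I/4$ acts on each node separately, while $E_j$ has bounded norm and is a sum over walks of length $j$.

Expand $E^{-1}$ in a Neumann series and take the trace of its block at $t=0$. The constant term is $|S|+\frac43|T|$, and the linear term vanishes. The quadratic term is a sum over edges, each contributing an amount that depends only on how many of its endpoints are selected. The remainder is $O(\beta^3n)$.

The three edge contributions can be read off from a graph with a single edge.

- With both endpoints selected, $f=2$, so the contribution is $0$.
- With neither selected, $f=\sum_\pm\big(1-(\frac12\pm\beta)^2\big)^{-1}$. The coefficient of $\beta^2$ is $224/27$.
- With one selected, the a posteriori variance $\sigma$ of the other solves $\sigma=1+\sigma/(4+4\beta^2\sigma)$, and $f=2+(\frac14+\beta^2)\sigma$. The coefficient of $\beta^2$ is $32/27$.

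Let $e(T)$ count the edges inside $T$. There are $3|T|-2e(T)$ edges between $S$ and $T$, so
$$f(S)=n+\Big(\frac13+\frac{32}{9}\beta^2\Big)|T|+\frac{160}{27}\beta^2e(T)+O(\beta^3n).$$
Run a $(1+\varepsilon)$-approximation for every $B$, padding its output to size $B$. When $B$ is the minimum size of a vertex cover, the output has $e(T)=O((\beta+\varepsilon/\beta^2)n)$. Add one endpoint of each such edge. Since $B\ge n/2$, taking $\varepsilon=\beta^3$ gives a vertex cover within a factor $1+O(\beta)$ of optimal. For small $\beta$ this implies $P=NP$. ∎

## V. Conclusions

Diffusion networks of dimension less than four form a class of the kind sought in [1]. Near-optimal sensors can be found in polynomial time for every budget and noise level, and the loss can be placed on either the error or the number of sensors.

The exponent of the running time depends on $\varepsilon$, $d$ and $\Lambda$, and is too large for practical use. We have not determined whether exact optimization is NP-hard within this class. Extensions to advection, unequal sensor costs and regions where sensors cannot be installed also remain open.

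## Appendix

### Proof of Lemma 2

(a) With $D_t=z_t-z_{t+1}$, direct expansion gives
$$\|z_t-Az_{t+1}\|^2=D_t^TAD_t+\|Lz_{t+1}\|^2+z_t^TLz_t-z_{t+1}^TLz_{t+1}.$$
Summing over $t$ and using the bounds on $A$ and $W$ proves (5). Combining (4), (5) and $\|z_0\|^2\le2\|z_1\|^2+2\|D_0\|^2$ gives $\|z\|^2\lesssim U^2E(z)$.

Suppose $x[-H]=0$. Given the measurements before time zero, the precision form of $(x[0],x[-1],\dots,x[-H+1])$ is $E$, restricted to sequences that vanish for $t\ge H$. The conditional variance of $\varphi^Tx[0]$ is therefore the maximum in (6) over these sequences. Condition (4) implies detectability, so letting $H\to\infty$ proves (6). Finally,
$$\|z_0\|^2=\sum_t\big(\|z_t\|^2-\|z_{t+1}\|^2\big)\le2\|z\|\,\|D\|\lesssim UE(z),$$
and (6) gives $\|\Sigma\|\lesssim U$.

(b) Lemma 1 gives $\Sigma_\mu\preceq\Sigma$. Let $u=\|\Sigma\|\ge1$. If $\mu u\ge1/8$, then $\|\Sigma-\Sigma_\mu\|\le u\le8\mu u^2$.

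Otherwise put $c=1+6\mu u\le2$. Since $(1-\mu)^{-2}\le1+3\mu$,
$$\Phi(c\Sigma_\mu)\preceq W+c(1-\mu)^{-2}(\Sigma_\mu-W)\preceq c\Sigma_\mu-(c-1)W+6\mu uI\preceq c\Sigma_\mu .$$
Thus $\Sigma\preceq c\Sigma_\mu$, and $\|\Sigma-\Sigma_\mu\|\le6\mu u^2$. ∎

### Proof of Lemma 3

We show that, at a small loss, the maximum in (6) can be restricted to a low-dimensional space of time profiles that does not depend on $R$.

Let $E(\cdot,\cdot)$ be the bilinear form of $E$. Call $z\in\ell^2$ *extremal* if $E(z,z')=0$ whenever $z'_0=0$. This condition is a three-term recurrence with constant coefficients for $t\ge1$. Hence the shifts $(z_{t+\tau})_{t\ge0}$ of an extremal sequence, and its sequence of differences, are extremal.

Let $z$ be extremal, and let $\psi$ be a bounded scalar sequence with $\psi_0=0$. Then
$$E(\psi z)=E(\psi z)-E(z,\psi^2z)=\sum_t(\psi_{t+1}-\psi_t)^2z_t^TW^{-1}Az_{t+1},$$
so
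$$E(\psi z)\le\sup_t|\psi_{t+1}-\psi_t|^2\,\|z\|^2.\tag{16}$$

Fix a unit vector $\varphi$, and let $z$ attain (6). It is extremal, and $E(z)=\varphi^T\Sigma\varphi\lesssim U$. Put $y_t=z_{t+1}-z_t$, so that $\|y\|^2\lesssim U$ by (5). Apply (16) to $y$ with $\psi_t=\min(t,T)$, use (5), and let $T\to\infty$. Since $(t+1)y_{t+1}-ty_t=(t+1)(y_{t+1}-y_t)+y_t$, we obtain
$$\sum_tt^2\big(\|y_{t+1}-y_t\|^2+y_t^TPy_t\big)\lesssim U.\tag{17}$$

Let $0<\theta\le1/2$, $\tau=\lfloor\theta^4U\rfloor$ and $H=\lceil U/\theta\rceil$. Define a mesh by
$$t_0=\tau,\qquad t_{i+1}=t_i+\max(1,\lfloor\theta t_i\rfloor).$$
We have $t_{i+1}+1\ge(1+\theta/4)(t_i+1)$ and $(\tau+H+1)/(\tau+1)\lesssim\theta^{-5}$. The number $m$ of mesh points needed to cover $[\tau,\tau+H]$ therefore satisfies
$$m\lesssim\theta^{-1}\log(1/\theta)\lesssim\theta^{-4/3}.$$

For $t\ge\tau$, let $\bar z$ be the piecewise linear interpolant of $z$ on the mesh, and let $e=z-\bar z$. The error vanishes on mesh intervals of length one. On an interval of length $k\ge2$ we have $k\le\theta t_i$, the error vanishes at both ends, and its increments are $y$ minus its mean on the interval. Summing over that interval, Cauchy–Schwarz gives
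$$\sum\|e_{t+1}-e_t\|^2\le k^2\sum\|y_{t+1}-y_t\|^2,\qquad\sum e_t^TPe_t\le k^2\sum y_t^TPy_t .$$
Let a superscript $\tau$ denote the shift $z^\tau_t=z_{t+\tau}$. By (5) and (17), $E(e^\tau)\lesssim\theta^2U$.

Now put $\psi_t=\min(1,t/H)$ and $\tilde z=(1-\psi)\bar z^\tau$. Then
$$z^\tau-\tilde z=\psi z^\tau+(1-\psi)e^\tau .$$
By (16), the first term has energy at most $\|z\|^2/H^2\lesssim\theta^2U$. By (5), the second has energy $\lesssim E(e^\tau)+\|e^\tau\|^2/H^2\lesssim\theta^2U$. Their sum vanishes at $t=0$, so extremality gives
$$E(\tilde z)=E(z^\tau)+E(z^\tau-\tilde z)\le E(z)+O(\theta^2U).$$
Also $\|\tilde z_0-z_0\|\le\sqrt\tau\,\|y\|\lesssim\theta^2U$. Thus $\tilde z$ attains (6) up to $O(\theta^2U)$.

Every coordinate of $\tilde z$ lies in a space $\mathcal T$ of dimension at most $m$ that depends only on $U$ and $\theta$. Restricting (6) to $\mathcal T\otimes\mathbb R^n$ thus defines a matrix $\tilde\Sigma$ with $\|\Sigma-\tilde\Sigma\|\lesssim\theta^2U$. The same space works for $R'$.

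On this space, the matrices of the two forms $E$ differ by rank at most $mj$. So do their inverses, and so do $\tilde\Sigma$ and $\tilde\Sigma'$. It follows that
$$\lambda_{mj+1}(\Delta)\lesssim\theta^2U .$$
Varying $\theta$, and using $0\preceq\Delta\preceq\Sigma$, proves (7).

Summing (7) gives (8). By Weyl's inequality,
$$|\lambda_i(\Delta)-\lambda_i(\tilde\Delta)|\lesssim\min\{\|\Delta-\tilde\Delta\|,\;U(j/i)^{3/2}\},$$
and summing gives (9). Summing $\lambda_i(\Delta)\lesssim\min\{\|\Delta\|_F\,i^{-1/2},\,U(j/i)^{3/2}\}$ gives (10). ∎

### Proof of Lemma 4

Put $\eta=2/(h\sqrt\mu)$. We may assume $X\neq\emptyset$. We may also assume $\eta\le1/4$, since $\|\Delta_k\|\le\Lambda/\mu$.

For the moment let $A$ denote either $A_1$ or $A_2$. Define $(\mathcal Dq)_t=q_t-Aq_{t-1}$, with $q_{-1}=0$. Let $\psi$ be a function on the nodes that changes by at most $1/h$ along each edge. We claim that, for $q\in\ell^2$,
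$$\psi\,\mathcal Dq=0\quad\Longrightarrow\quad\|\psi q\|\le\eta\|q\|.\tag{18}$$

Set $z=\psi q$ and $\mathcal E=\sum_tz_t^T(I-A)z_t$. Then
$$\mathcal E\ge\mu\|z\|^2+\tfrac12\sum_{t,a,b}A_{ab}\big(z_t(a)-z_t(b)\big)^2 .$$
Since $A\succeq0$ and $\psi\,\mathcal Dq=0$,
$$\mathcal E\le\langle z,\mathcal Dz\rangle=\tfrac12\sum_{t,a,b}A_{ab}(\psi_a-\psi_b)\big[z_t(a)q_{t-1}(b)-z_t(b)q_{t-1}(a)\big].$$
The bracket equals
$$\big(z_t(a)-z_t(b)\big)q_{t-1}(b)+q_t(b)\big(z_{t-1}(b)-z_{t-1}(a)\big)+(\psi_a-\psi_b)\,q_t(b)\,q_{t-1}(a).$$
Cauchy–Schwarz now gives
$$\mathcal E\le\sqrt{2\mathcal E}\,\|q\|/h+\|q\|^2/(2h^2).$$
Hence $\sqrt{\mathcal E}\le2\|q\|/h$, which proves (18).

Fix a unit vector $\varphi$. Estimate $\varphi^Tx[0]$ by a finite sum $\sum_{t\ge1}u_t^Ty[-t]$, with each $u_t$ supported on $X$ and $u_0=0$. Put $p^k_t=A_k^t\varphi$, and let $q^k$ solve $\mathcal D_kq^k=u$. The coefficient of $w[-t-1]$ in the estimation error is $p_t^k-q_t^k$. Thus, with inner products weighted by $W$ and $V$,
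$$\varphi^T\Delta_k\varphi=\sup_u\big(2\langle p^k,q^k\rangle_W-\|q^k\|_W^2-\|u\|_V^2\big).\tag{19}$$
We have $\|p^k\|\le\mu^{-1/2}$. For $k=1$, only inputs $u$ with nonnegative value matter, and these have $\|q^1\|\lesssim\mu^{-1/2}$. Fix such a $u$.

Let $\psi=\min(1,\operatorname{dist}(\cdot,X)/h)$ and $\chi=1-\psi$. Since $\psi u=0$, (18) gives $\|\psi q^k\|\le\eta\|q^k\|$. The sequences $\mathcal D_1(q^1-q^2)$ and $\mathcal D_1(p^1-p^2)$ are supported on the rows where $A_1$ and $A_2$ differ, and $\chi$ vanishes there. So (18) also gives
$$\|\chi(q^1-q^2)\|\le\eta\|q^1-q^2\|,\qquad\|\chi(p^1-p^2)\|\le2\eta\mu^{-1/2}.$$
Consequently $\|q^1-q^2\|\le2\eta\|q^1-q^2\|+2\eta\|q^1\|$, and therefore $\|q^1-q^2\|\le4\eta\|q^1\|$. Since $W$ is diagonal, we also have
$$|\langle p^1-p^2,q^1\rangle_W|\le|\langle\chi(p^1-p^2),q^1\rangle_W|+|\langle p^1-p^2,\psi q^1\rangle_W|\lesssim\eta/\mu .$$
The values of $u$ in (19) for $k=1$ and $k=2$ thus differ by $O(\eta/\mu)$. This bounds $\varphi^T(\Delta_1-\Delta_2)\varphi$ from above. Exchanging the two systems completes the proof. ∎

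### Proof of Lemma 5

The balls of radius $\rho/2$ about the points of a $\rho$-net are disjoint, and those of radius $\rho$ cover the network. By (1), a ball of radius $j\rho$, $j\ge1$, contains $\lesssim j^d$ net points. Also $|N|\asymp n/\rho^d$ when $\rho^d\le n$.

(a) Let $t=\lceil\rho^2\rceil$. For $0\le s\le t$ and any node $b$, the count above and (2) give
$$\sum_{i\in N}(A^s)_{ib}\lesssim(s+1)^{-d/2}.$$
By Jensen's inequality, $\|(A^sy)|_N\|\lesssim(s+1)^{-d/4}\|y\|$ for every vector $y$. Since $x-A^tx=\sum_{s<t}A^sLx$ and $d<4$,
$$\|(x-A^tx)|_N\|\lesssim\rho^{2-d/2}\|Lx\|.\tag{20}$$

Next, $\sum_{a,b}(A^s)_{ab}(x_a-x_b)^2=2x^T(I-A^s)x\le2s\,x^TLx$. Taking $s=\lceil r^2\rceil$ in (3) shows that, for every $r\ge1$,
$$\sum_{\operatorname{dist}(a,b)\le r}(x_a-x_b)^2\lesssim r^{d+2}\,x^TLx .$$
Assign to each node $a$ a net point $i(a)$ within distance $\rho$. Use Jensen's inequality and (2), grouping the nodes $b$ by $j=\lfloor\operatorname{dist}(i(a),b)/\rho\rfloor$. This gives
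$$\sum_a\big(x_a-(A^tx)_{i(a)}\big)^2\lesssim\rho^{-d}\sum_{j\ge0}e^{-j^2/(2\Lambda)}\big((j+2)\rho\big)^{d+2}\,x^TLx\lesssim\rho^2x^TLx .$$
Each net point is assigned $\lesssim\rho^d$ nodes. Together with (20), this yields
$$\|x\|^2\lesssim\rho^2\|x\|\,\|Lx\|+\rho^4\|Lx\|^2+\rho^d\|x|_N\|^2 .$$
Absorb the first term by the arithmetic–geometric mean inequality. Since $\|x|_N\|^2\le\Lambda\nu\,x^TR(N)x$, (4) follows with the stated $U$.

(b) Insert (2) into $(I-A_\mu)^{-2}=\sum_{t\ge0}(t+1)(1-\mu)^tA^t$, and use $d<4$.

(c) For bounded $\ell$ this follows from $\Sigma\succeq I$. Otherwise choose $\rho\ge6$ with $\rho\asymp\ell$ such that a $\rho$-net has at least $2B$ points.

For net points $i$, the functions $\max(0,\rho/3-\operatorname{dist}(\cdot,i))$ have disjoint, nonadjacent supports. By (1), their Rayleigh quotients for $L$ are $\lesssim\ell^{-2}$. So $L$ has $2B$ eigenvalues that are $\lesssim\ell^{-2}$. The span of the corresponding eigenvectors contains a $B$-dimensional subspace of vectors vanishing on $S$.

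For $x$ in this subspace, the sequence $z_t=(1-\ell^{-2})^tx$ has $E(z)\lesssim\ell^{-2}\|x\|^2$ by (5). Using a suitable multiple of $z$ in (6) gives $x^T\Sigma(S)x\gtrsim\ell^2\|x\|^2$.

(d) Let $\Sigma=\Sigma(S)$ and $Y=(\Sigma^{-1}+R(S))^{-1}$. Since $\Sigma\succeq I$ and $i\notin S$, we have $Y_{ii}\ge1$.

Apply the Riccati map of $S\cup\{i\}$ to $\Sigma$. The extra measurement lowers $Y$ by a positive semidefinite matrix of trace at least
$$Y_{ii}^2/(Y_{ii}+V_{ii})\ge1/(1+\Lambda\nu).$$
As $A^2\succeq\Lambda^{-2}I$, the trace of $\Sigma$ falls by $\gtrsim1/(1+\nu)$. By monotonicity, later iterates decrease further.

(e) Fix an ordered $r$-net. For each integer $\beta\in[r,2r]$, assign every node to the first net point within distance $\beta$. The resulting clusters have size $\lesssim r^d$ by (1).

Suppose $a$ is a border node. The first ball $\mathcal B(i,\beta)$ that meets $\mathcal B(a,h+1)$ does not contain it, so $|\operatorname{dist}(a,i)-\beta|\le h+1$. Such a net point $i$ lies within distance $3r$ of $a$. There are $\lesssim1$ such points, and each accounts for at most $2h+3$ values of $\beta$. ∎
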